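# HAPLOPREDICT - Matching the Maximum Likelihood of Unphased Genotypes Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

Halperin and Hazan showed that the Hardy-Weinberg likelihood is NP-hard to maximize for general compatibility matrices, and proposed a semidefinite relaxation of it. We show that this hardness does not prevent efficient prediction of genotypes.

Given $k$ candidate haplotypes and *any* sequence of $n$ complete genotypes that they can explain, our polynomial time algorithm predicts each genotype from the earlier ones. Its total log-likelihood is within $\tilde O(\sqrt{kn})$ of the global Hardy-Weinberg maximum. Hence $\tilde O(k/\varepsilon^2)$ independent genotypes suffice to come within $\varepsilon$ per genotype of the best Hardy-Weinberg model, whether or not the equilibrium holds. In the worst case every algorithm needs $\Omega(k)$ genotypes, and the unmodified relaxation needs $\Omega(k^2)$. With arbitrary missing data and any known error model, $\tilde O(k^{3/2}/\varepsilon^3)$ genotypes suffice.

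For complete genotypes in equilibrium we also remove the candidate list. If the population has $s$ haplotypes, over any number of SNPs, its genotype distribution can be learned in polynomial time from $s^{1.96}\,\mathrm{poly}(\log s,1/\varepsilon)$ genotypes.

Our predictors are distributions over pairs of haplotypes. For complete genotypes in equilibrium, with a list containing the true haplotypes, they can be rounded in quasi-polynomial time to haplotype frequencies with nearly the correct genotype distribution.

## 1 Introduction

A person carries two haplotypes over each genomic region, and genotyping reports only their coordinatewise sum. The standard model draws the two haplotypes independently from an unknown frequency vector $p$. This is the Hardy-Weinberg equilibrium. The model is usually fitted by the EM algorithm [9], which comes with no guarantee of reaching the global maximum of the likelihood.

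Halperin and Hazan [11] asked for a method with such a guarantee. They wrote the likelihood as $\prod_t p^TA_tp$, and proved that maximizing this product is NP-hard for general $0/1$ matrices $A_t$. They then replaced $pp^T$ by a nonnegative positive semidefinite matrix. The relaxed problem is convex, and they showed that it is consistent for complete data in equilibrium.

The drawback is that the relaxation has order $k^2$ parameters in place of $k$, where $k$ is the number of candidate haplotypes. We show in Section 6 that it can overfit until the sample size is of order $k^2$. The experiments of [11] use about 50 candidates and 20 to 75 genotypes. This leaves a basic question open: can an efficient method explain new genotypes as well as the true maximum likelihood does, from a comparable amount of data?

We present a method, HaploPredict, which does so for complete genotypes, up to logarithmic factors, at any fixed accuracy. It works inside the relaxation of [11]. Our polynomial time guarantees are the following.

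| Input | Assumption on the population | Genotypes needed |
|---|---|---|
| $k$ candidates, complete genotypes | none | $\tilde O(k/\varepsilon^2)$ |
| $k$ candidates, at most $d$ missing SNPs per genotype | none | $\tilde O(2^dk/\varepsilon^2)$ |
| $k$ candidates, any missing data, any known error model | none | $\tilde O(k^{3/2}/\varepsilon^3)$ |
| no candidates, complete genotypes | equilibrium, $s$ haplotypes | $s^{1.96}\,\mathrm{poly}(\log s,1/\varepsilon)$ |

In the first three rows, $\varepsilon$ is the loss in expected log-likelihood against the best Hardy-Weinberg model on the candidates. In the last row it is total variation distance. The first row is optimal in $k$. Under a planted constraint satisfaction hypothesis, the underlying rate $\sqrt{kn}$ is also essentially optimal for efficient algorithms that allow missing data. We do not know whether the exponents $3/2$ and $1.96$ are optimal. The paper is theoretical and reports no experiments.

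To our knowledge, earlier guarantees for this likelihood need either exponential time or quadratically many samples. A Bayesian mixture over $p$ loses only $O(k\log n)$ in total log-likelihood, by the argument of [8], but no efficient way to compute it is known. Efficient methods for logarithmic loss [15] and for coarse labels [10] treat all $k^2$ pairs as free parameters.

The closest work is that of Hazan, Kale and Shalev-Shwartz [12], who used matrix multiplicative weights [1, 17] to compete with NP-hard classes of matrices (see also [6]). Their losses are Lipschitz and read one bounded entry. Ours is unbounded and reads many entries of unknown magnitude. Jain and Orlitsky [13] learn low-rank distributions from linearly many *observed* pairs, after rescaling by the observed marginals. Here the pairs are hidden, and the marginals are the very haplotype frequencies that we do not know.

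We overcome this by giving each haplotype one copy for every order of magnitude of its frequency. In the enlarged space every Hardy-Weinberg model has trace at most one. The second order term of the analysis is then paid for by a small extra prediction built from the diagonal of the current solution, in the spirit of the exploration term of [2]. To remove the candidate list we combine Clark's subtraction rule [7] with an additive energy bound of Kane and Tao [14].

## 2 Predicting Unphased Genotypes

Haplotypes are vectors in $\{0,1\}^m$, and a complete genotype is a sum of two haplotypes. Fix $k\ge2$ candidates, indexed by $[k]$. We write $\bullet$ for the Frobenius inner product, $\|\cdot\|$ for the spectral norm and $J$ for the all-ones matrix. Outside Section 4, $\tilde O$ hides polylogarithmic factors.

**Definition 1** *An **observation** is a nonzero symmetric nonnegative $k\times k$ matrix $A$, where $A_{xy}$ is proportional to the probability of an individual's data given the haplotypes $x,y$. Its **width** is the largest number of nonzero entries in a row.*

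The compatibility matrix of a complete genotype $g$ has width 1, since $x$ determines $y=g-x$. With $d$ missing SNPs the width is at most $2^d$.

A *probability matrix* is a symmetric nonnegative matrix whose entries sum to one. Let $\mathcal Q$ be the set of positive semidefinite probability matrices. This is the feasible set of the relaxation in [11].

**Definition 2 (Likelihood Prediction)**
**Input:** *Observations $A_1,\dots,A_n$, revealed one at a time.*
**Goal:** *Before seeing $A_t$, output a probability matrix $Q_t$. Minimize the **regret** against a comparator $P$,*
$$\sum_{t=1}^n\ln(A_t\bullet P)-\sum_{t=1}^n\ln(A_t\bullet Q_t).$$

The comparator may be chosen in hindsight. In particular it may be $pp^T$ for the global maximizer $p$ of the likelihood. We also allow mixtures $P=\sum_{c=1}^r w_cp_cp_c^T$ of $r$ populations, each in equilibrium.

**Theorem 1 (Main)** *Given $n$, $r$ and $\Delta$, there is a polynomial time algorithm with outputs in $\mathcal Q$ that has regret*
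$$O\left(\sqrt{r\Delta kn}\,\log^3(rkn)\right)$$
*on every sequence of observations of width at most $\Delta$, against every mixture of $r$ populations.*

**Corollary 1** *Let the observations be independent copies of a random observation $A$ of width at most $\Delta$, scaled to have largest entry 1. For $n=\tilde O(\Delta k/\varepsilon^2)$, the average $\bar Q=\frac1n\sum_tQ_t$ satisfies*
$$\mathbb E\ln(A\bullet\bar Q)\ \ge\ \sup_p\mathbb E\ln(p^TAp)-\varepsilon .$$

**Proof:** By concavity, and since $Q_t$ is independent of $A_t$, the left side is at least $\frac1n\sum_t\mathbb E\ln(A_t\bullet Q_t)$. Apply Theorem 1 with $r=1$ and take expectations. □

This averaging argument applies to every regret bound below.

We prove a slightly more general statement, which Section 4 will need. Fix a symmetric set $\Omega\subseteq[k]^2$ and a number $\rho\ge1$. Write $|Q|=\sum_{(x,y)\in\Omega}Q_{xy}$, and let
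$$\mathcal P_\rho=\Big\{P=\sum_cv_cv_c^T\ :\ v_c\ge0,\ \ \sum_c\|v_c\|_1\le\rho,\ \ |P|\le1\Big\}.$$

**Theorem 2** *Suppose that all observations vanish outside $\Omega$ and have width at most $\Delta$. Then* HaploPredict *outputs nonnegative positive semidefinite matrices with $|Q_t|\le1$, and has regret $O(\rho\sqrt{\Delta kn}\log^3(\rho kn))$ against every $P\in\mathcal P_\rho$.*

Theorem 1 follows with $\Omega=[k]^2$, $\rho=\sqrt r$ and $v_c=\sqrt{w_c}\,p_c$. Adding a multiple of $J$ brings the total mass of $Q_t$ to one, and can only increase its likelihood.

### 2.1 The Algorithm

Let $L=\lceil\log_2(8\rho^2k^2n^2)\rceil$ and $N=kL$. An *index* is a pair $a=(x,j)$ with $x\in[k]$ and $0\le j<L$. Its *scale* is $\mu_a=\rho2^{-j}$, and we write $x(a)=x$.

Let $M$ be the $k\times N$ matrix with $M_{x(a),a}=\sqrt{\mu_a}$ and zeros elsewhere. The algorithm works over the convex set of $N\times N$ matrices
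$$\mathcal K=\{W\succeq0\ :\ W\ge0\text{ entrywise},\ \ \operatorname{tr}W\le\rho,\ \ |MWM^T|\le1\}.$$
It starts at $W_1=I/(\rho N)$. This matrix is in $\mathcal K$, since $|MW_1M^T|\le2/L$.

Write $D(W\|V)=\operatorname{tr}(W\ln W-W\ln V-W+V)$, and set
$$B=1+\ln(4k^2n),\qquad \Gamma=4B\Delta L^2,\qquad H=1+\rho\ln(\rho^2N),$$
$$\lambda=\sqrt{\Gamma\rho kH/n},\qquad \eta=\frac{\lambda}{4\Gamma\rho k}.$$
Note that $\lambda\ge1/n$. If $\lambda>1/2$, the algorithm always outputs $J/k^2$. Otherwise it runs as follows.

> **Procedure HaploPredict**
>
> For $t=1,\dots,n$:
> 1. Let $W_t$ maximize $\eta\sum_{i<t}G_i\bullet W-D(W\|W_1)$ over $\mathcal K$, and let $S_t=MW_tM^T$.
> 2. Let $d_t(x)=\frac1\rho\sum_{a:x(a)=x}(W_t)_{aa}$ and $q_t(x)=\frac12\left(\frac1k+d_t(x)\right)$.
> 3. Output $Q_t=(1-\lambda)S_t+\lambda q_tq_t^T$.
> 4. Receive $A_t$ and let $Z_t=A_t/(A_t\bullet Q_t)$.
> 5. For indices $a,b$ with $x=x(a)$ and $y=x(b)$, let
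> $$(G_t)_{ab}=\min\left\{\sqrt{\mu_a\mu_b}\,(Z_t)_{xy},\ \frac{4B}{\sqrt{\mu_a\mu_b}}\right\}.$$

Since $\sum_xd_t(x)\le1$, the output has the form promised in Theorem 2.

### 2.2 Analysis

Fix a round and drop the subscript $t$. The regret in this round is $\ln(Z\bullet P)$. Let $R_x=\sum_yZ_{xy}$. By the definition of $Z$,
$$(1-\lambda)\,Z\bullet S+\lambda\,q^TZq=1.\tag{1}$$
Since $q(x)q(y)\ge\frac1{4k^2}$ and $q(x)q(y)\ge\frac{d(x)}{4k}$, we have
$$\sum_xR_x\le\frac{4k^2}{\lambda}\le4k^2n,\qquad\qquad\sum_xd(x)R_x\le4k\,q^TZq.\tag{2}$$

We first show that each comparator has a representative in $\mathcal K$ whose linear gain bounds the regret. The truncation in step 5 does no harm here, because a logarithm cannot profit from very large entries.

**Lemma 1** *For every $P\in\mathcal P_\rho$ there is $W^*\in\mathcal K$ such that, in every round,*
$$\ln(Z\bullet P)\le G\bullet W^*-1+\tfrac1n .$$

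**Proof:** Obtain $v_c'$ from $v_c$ by zeroing all coordinates that are at most $\rho2^{-L}$. Let $P'=\sum_cv_c'v_c'^T$. Then
$$0\le P_{xy}-P'_{xy}\le\rho2^{-L}\sum_c\big(v_c(x)+v_c(y)\big)\le2\rho^22^{-L}\le\frac1{4k^2n^2}.$$
By (2), $Z\bullet P\le Z\bullet P'+1/n$.

Each nonzero coordinate $v_c'(x)$ has a unique index $a$ with $x(a)=x$ and $\mu_a/2<v'_c(x)\le\mu_a$. Put $\hat v_c(a)=v_c'(x)/\sqrt{\mu_a}$ for these indices, and $\hat v_c(a)=0$ for all others. Let $W^*=\sum_c\hat v_c\hat v_c^T$.

Then $MW^*M^T=P'$ and $\operatorname{tr}W^*\le\sum_c\|v_c\|_1\le\rho$, so $W^*\in\mathcal K$. Moreover, every nonzero entry of $W^*$ satisfies $W^*_{ab}>\sqrt{\mu_a\mu_b}/4$.

Suppose that step 5 truncates no entry in the support of $W^*$. Then $G\bullet W^*=Z\bullet P'$, and the lemma follows from $\ln z\le z-1$.

Otherwise, a single truncated entry already gives $G\bullet W^*\ge B$. Since $Z$ vanishes outside $\Omega$ and $|P|\le1$, we have $Z\bullet P\le\max_{x,y}Z_{xy}\le4k^2n$. Hence $\ln(Z\bullet P)\le B-1$. □

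Next we bound the algorithm's own gain together with its second order term.

**Lemma 2** *In every round, $\eta\|G\|\le1$ and*
$$G\bullet W+\eta\operatorname{tr}(WG^2)\le1+2\lambda .$$

**Proof:** A minimum is at most the geometric mean, so $G_{ab}^2\le4BZ_{x(a)x(b)}$. Each row of $G$ has at most $\Delta L$ nonzero entries. By Cauchy-Schwarz, for every vector $w$,
$$\|Gw\|_2^2\le\Delta L\sum_{a,b}G_{ab}^2w_b^2\le4B\Delta L^2\sum_bR_{x(b)}w_b^2 .$$
That is,
$$G^2\preceq\Gamma\,\operatorname{diag}\big(R_{x(b)}\big).\tag{3}$$

By (2) and (3), $\eta^2\|G\|^2\le4\eta^2\Gamma k^2/\lambda=\lambda/(4\Gamma\rho^2)\le1$. They also give
$$\eta\operatorname{tr}(WG^2)\le\eta\Gamma\rho\sum_xd(x)R_x\le4\eta\Gamma\rho k\,q^TZq=\lambda\,q^TZq .$$

Since $W$ is entrywise nonnegative, $G\bullet W\le Z\bullet S$. Finally, by (1),
$$Z\bullet S+\lambda q^TZq\le\frac1{1-\lambda}\le1+2\lambda.\qquad\square$$

**Proof of Theorem 2:** Let $\lambda\le1/2$. Claim 5 in the appendix gives $D(W^*\|W_1)\le H$. Together with Lemmas 1 and 2, it bounds the regret by
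$$\sum_tG_t\bullet W^*-n+1\ \le\ \frac H\eta+2\lambda n+1\ =\ 6\lambda n+1 .$$

Let $\lambda>1/2$. Then $A\bullet P\le\max_{x,y}A_{xy}\le k^2\,(A\bullet J/k^2)$, so the regret is at most $2n\ln k\le4\lambda n\ln k$.

In both cases the theorem follows from $\lambda n=O(\rho\sqrt{\Delta kn}\log^2(\rho kn))$. □

### 2.3 A note on precision

Step 1 maximizes a strongly concave function over an explicit convex body of dimension $O(N^2)$. The ellipsoid method finds a point $\tilde W_t\in\mathcal K$ within any inverse polynomial distance of $W_t$ in polynomial time.

Run steps 2 to 5 with $\tilde W_t$. Lemmas 1 and 2 use only membership in $\mathcal K$, so they hold for $\tilde W_t$. Claim 5 holds for the exact maximizers $W_t$ and the same matrices $G_t$. Since $\|G_t\|\le1/\eta$ is polynomially bounded, sufficient accuracy changes the regret by at most 1. The same remark applies to the next section.

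## 3 Arbitrary Missing Data and Errors

Heavy missingness or genotyping errors can make the width as large as $k$. We now allow arbitrary observations. This includes all the instances for which [11] proves NP-hardness.

**Theorem 3** *Given $n$, there is a polynomial time algorithm that outputs probability matrices and has regret $O(\sqrt k\,n^{2/3}\log^4(kn))$ on every sequence of observations, against every $P=pp^T$. Hence $\tilde O(k^{3/2}/\varepsilon^3)$ independent observations give the conclusion of Corollary 1 with no bound on the width.*

The outputs here need not be positive semidefinite. The idea is that few pairs can be frequent, so these can be learned one by one. For rare pairs, the small scales take the place of the width.

**Proof:** Take $\rho=1$, $\Omega=[k]^2$, and $L,N,B,\mu_a$ as before. Set
$$\nu=k^{-3/2},\qquad\lambda=\sqrt k\,n^{-1/3},\qquad\eta=\frac{\lambda^2}{16BL^2k^{3/2}}.$$
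If $\lambda>1/2$, the output $J/k^2$ has regret at most $4\lambda n\ln k$. So assume $\lambda\le1/2$.

Call a pair of indices $(a,b)$ *light* if $\mu_a\mu_b\le\nu$. Append to $W$ a diagonal block with $k^2$ entries $V_{xy}$, and define
$$\Phi(W,V)_{xy}=V_{xy}+\sum_{\substack{(a,b)\text{ light}\\x(a)=x,\ x(b)=y}}\sqrt{\mu_a\mu_b}\,W_{ab}.$$
The domain is given by
$$W\succeq0,\quad W\ge0,\quad \operatorname{tr}W\le1,\quad V_{xy}=V_{yx}\ge0,\quad |\Phi(W,V)|\le1 .$$
Its members have trace at most 2. It contains the starting point $I/(N+k^2)$, whose image has mass at most $(k^2+2k)/(N+k^2)\le1$.

Run HaploPredict on this domain with $S=\Phi(W,V)$, computing $d$ from the block $W$. The gain matrix is block diagonal. Its block $G$ and its diagonal entries $g_{xy}$ are
$$G_{ab}=\begin{cases}\sqrt{\mu_a\mu_b}\,Z_{x(a)x(b)}&(a,b)\text{ light}\\0&\text{otherwise,}\end{cases}\qquad\qquad g_{xy}=\min\{Z_{xy},4B/\nu\}.$$
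Equations (1) and (2) still hold.

*The comparator.* Construct $p'$ and $W^*$ from $p$ as in Lemma 1. Let $V^*_{xy}=p'(x)p'(y)$ if the indices assigned to $x$ and $y$ form a pair that is not light, and $V^*_{xy}=0$ otherwise. Then $\Phi(W^*,V^*)=p'p'^T$, and every nonzero $V^*_{xy}$ exceeds $\nu/4$. The two cases in the proof of Lemma 1 give
$$\ln(Z\bullet P)\le G\bullet W^*+g\bullet V^*-1+\tfrac1n .$$

*The second order term.* By Cauchy-Schwarz and (2),
$$(Gw)_a^2\le\Big(\nu\sum_bZ_{x(a)x(b)}\Big)\Big(\sum_bZ_{x(a)x(b)}w_b^2\Big)\le\frac{4\nu Lk^2}{\lambda}\sum_bZ_{x(a)x(b)}w_b^2 .$$
Summing over $a$ gives (3) with $\Gamma=4L^2\sqrt k/\lambda$. Since $\eta\le\lambda/(4\Gamma k)$, the proof of Lemma 2 gives $\eta\|G\|\le1$ and $\eta\operatorname{tr}(WG^2)\le\lambda q^TZq$.

Also $\eta g_{xy}\le\lambda$, so $\eta\sum_{x,y}V_{xy}g_{xy}^2\le\lambda\,Z\bullet S$. The linear gain $G\bullet W+g\bullet V$ is at most $Z\bullet S$. The gain and the second order terms therefore total at most
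$$(1+\lambda)Z\bullet S+\lambda q^TZq\le\frac{1+\lambda}{1-\lambda}\le1+4\lambda .$$

By Claim 5 the regret is at most $1+4\lambda n+O(\log(kn))/\eta$, which is the stated bound. Adding a multiple of $J$ again normalizes the outputs. □

## 4 Long Regions without a Candidate List

For long regions we cannot list all $2^m$ haplotypes, and [11] filters them by a heuristic. Suppose that the population has $s$ haplotypes and is in equilibrium, so that its genotype distribution is the convolution $\pi=p*p$. The empirical distribution can need order $s^2$ genotypes to approximate $\pi$. The same number is needed to see most haplotypes of a uniform population in homozygous form. We show that fewer genotypes suffice for every population.

**Theorem 4** *Let $p$ be a distribution on $\{0,1\}^m$ supported on at most $s$ haplotypes, where only the bound $s$ is known. Given $s^{1.96}\,\mathrm{poly}(\log s,1/\varepsilon)$ independent complete genotypes from $\pi=p*p$, one can compute in time $\mathrm{poly}(m,s,1/\varepsilon)$ a distribution $\hat\pi$ with $\mathbb E\|\hat\pi-\pi\|_1\le\varepsilon$.*

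We build a candidate list of subquadratic length. This is enough because Theorem 2 is linear in the length of the list. The list is short because subsets of the cube have few additive coincidences.

**Fact (Kane and Tao [14, Theorem 7 and Remark 9])** *Let $\omega=\frac14\log_26=0.646240\ldots$ For all $X,Y\subseteq\{0,1\}^m$, with convolution taken in $\mathbb Z^m$,*
$$\|1_X*1_Y\|_2\le(|X||Y|)^{\omega}.$$

Choose $\delta\le1/2$, with $1/\delta=\mathrm{poly}(\log s,1/\varepsilon)$, so that $\sqrt{\delta\ln(s/\delta)}$ is a sufficiently small multiple of $\varepsilon$. In this section $\tilde O$ hides factors $\mathrm{poly}(\log s,1/\delta)$.

We may assume that $s\ge\delta^{-C}$ for a large constant $C$. Otherwise $s^2/\delta^2$ genotypes are within our budget, and their empirical distribution suffices. Set
$$n=\lceil s^{1.96}\rceil,\qquad\beta=\frac{n\delta^2}{s^2}\le1,\qquad\tau=\frac{n\delta^4}{4s^3}.$$
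Then $n\tau\ge s^{0.9}$ and $\sqrt n\,\beta\ge8/\delta^2$.

> **Procedure FindCandidates**
> 1. Draw $n$ genotypes. Let $\mathcal G_0$ be the set of those seen.
> 2. Draw $n$ more. Let $Y$ be the set of haplotypes seen in homozygous form.
> 3. Draw $n$ more. For a haplotype $x$, let $c(x)$ count the draws $g$ with $g\notin\mathcal G_0$ and $g-x\in Y$.
> 4. Return $X=\{x:c(x)\ge n\tau/2\}$.

At most $n|Y|$ haplotypes have a positive count, so the procedure runs in polynomial time. Let $\pi'$ be $\pi$ with its values on $\mathcal G_0$ set to zero. Given steps 1 and 2, $c(x)$ is binomial with parameters $n$ and
$$\sigma(x)=\sum_{y\in Y}\pi'(x+y).$$

**Lemma 3** *With probability at least $1-3\delta$, $|X|=\tilde O(s^{1.96})$.*

**Proof:** Each of the following three events fails with probability at most $\delta$.

* Every value of $\pi'$ is at most $\theta=\ln(s^2/\delta)/n$. This follows from a union bound over the at most $s^2$ genotypes.
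* $|Y|\le\sqrt n/\delta$. Indeed, $\mathbb E|Y|\le\sum_y\min\{1,np(y)^2\}\le\sqrt n$.
* Every $x\in X$ has $\sigma(x)\ge\tau/8$. A haplotype with $\sigma(x)>0$ has the form $h_1+h_2-h_3$ with $h_i$ in the support of $p$, so there are at most $s^3$ of them. One with $\sigma(x)<\tau/8$ enters $X$ with probability at most $(e/4)^{n\tau/2}$, by Chernoff's bound.

When all three hold, Cauchy-Schwarz and the Fact give
$$\frac{\tau|X|}8\le\sum_g\pi'(g)\,(1_X*1_Y)(g)\le\sqrt\theta\,(|X||Y|)^\omega .$$
Hence $|X|^{1-\omega}=\tilde O(s^3n^{-(3-\omega)/2})$. The lemma follows because
$$3-1.96\cdot\tfrac{3-\omega}2<0.69332<0.69336<1.96\,(1-\omega).\qquad\square$$

Let $\zeta$ be the total of $p(x)p(y)$ over the ordered pairs with $x+y\notin\mathcal G_0$ and $\{x,y\}\not\subseteq X$.

**Lemma 4** $\mathbb E\,\zeta\le10\delta$.

**Proof:** Fix $\mathcal G_0$, and let $f(x)=p(\{y:x+y\notin\mathcal G_0\})$. Then $\zeta\le2\sum_{x\notin X}p(x)f(x)$.

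Call $x$ *essential* if $p(x)\ge\delta/s$ and $f(x)\ge2\delta$. The other haplotypes contribute at most $3\delta$ to the sum. It thus suffices to show that an essential $x$ is missed with probability at most $2\delta$.

The set $U=\{y:p(y)\ge\delta/s,\ x+y\notin\mathcal G_0\}$ has $p(U)\ge\delta$. Each $y\in U$ lies in $Y$ with probability
$$\alpha_y=1-(1-p(y)^2)^n\ge\beta/2 .$$
So $\xi=p(U\cap Y)$ has mean at least $\beta\delta/2$. The events $y\in Y$ are pairwise negatively correlated, and $ze^{-nz^2}\le1/\sqrt n$ for all $z\ge0$. Therefore
$$\operatorname{Var}\xi\le\sum_{y\in U}p(y)\alpha_y\cdot p(y)e^{-np(y)^2}\le\frac{\mathbb E\xi}{\sqrt n}.$$

By Chebyshev's inequality, $\xi\ge\beta\delta/4$ except with probability $8/(\sqrt n\beta\delta)\le\delta$. In that case $\sigma(x)\ge p(x)\xi\ge\tau$. Then $x\in X$ except with probability $e^{-n\tau/8}\le\delta$. □

**Proof of Theorem 4:** Run FindCandidates. If $X$ exceeds the bound of Lemma 3, output any distribution. This costs $O(\delta)$ in expectation. Otherwise let $k=|X|\le s^3$, and define
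$$\Omega=\{(x,y)\in X^2:x+y\notin\mathcal G_0\},\qquad\mathcal G_1=\{x+y:(x,y)\in\Omega\}.$$
Let $w=\pi(\mathcal G_1)$, and let $\phi$ be $\pi$ conditioned on $\mathcal G_1$. The compatibility matrix $A_g$ of a genotype $g\in\mathcal G_1$ has width 1 and vanishes outside $\Omega$.

Draw $\tilde O(s^{1.96})$ new genotypes. Feed the first $n'=\tilde O(k)$ of those in $\mathcal G_1$ to HaploPredict with $\rho=2/\sqrt\delta$, where $n'$ is large enough for regret at most $\delta n'$. Let $\hat\phi(g)=A_g\bullet\bar Q$, increased if necessary to a distribution on $\mathcal G_1$. If there are too few such genotypes, or $k<2$, let $\hat\phi$ be any distribution on $\mathcal G_1$.

The output $\hat\pi$ is the empirical distribution of the new genotypes, with its mass on $\mathcal G_1$ redistributed according to $\hat\phi$.

We draw at least $n/\delta^2$ new genotypes and $|\mathcal G_0|\le n$. So the expected $\ell_1$ errors on $\mathcal G_0$ and in the total mass of $\mathcal G_1$ are at most $\delta$ each. Outside $\mathcal G_0\cup\mathcal G_1$ the expected error is at most $2\zeta$. It remains to bound $w\,\mathbb E\|\hat\phi-\phi\|_1$. This is at most $2\delta$ if $w<\delta$, and is zero if $k<2$.

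Suppose that $w\ge\delta$ and $k\ge2$. With at least $2n'/\delta$ new genotypes, $n'$ of them fall in $\mathcal G_1$ except with probability $\delta$. Let $p_X$ be the restriction of $p$ to $X$, and take
$$P=\frac{1-\delta}{w}\,p_Xp_X^T+\frac{\delta}{k^2}J\ \in\ \mathcal P_\rho .$$

Write $\phi=\phi_0+\phi_1$, where $\phi_0(g)=p_X^TA_gp_X/w$. Then $\phi_1$ is nonnegative with total mass at most $\zeta/w$, and $A_g\bullet P\ge(1-\delta)\phi_0(g)+\delta/k^2$. The log-sum inequality gives
$$\sum_g\phi(g)\ln\frac{\phi(g)}{A_g\bullet P}\le2\delta+\frac\zeta w\ln\frac{k^2}\delta .$$
By Theorem 2 and averaging, $\mathbb E\,\mathrm{KL}(\phi\|\hat\phi)$ exceeds this bound by at most $\delta$. Pinsker's inequality now gives
$$w\,\mathbb E\|\hat\phi-\phi\|_1\le\sqrt{6\delta+2\zeta\ln(k^2/\delta)} .$$

By Lemma 4 and Jensen's inequality, the total expected error is $O(\sqrt{\delta\ln(s/\delta)})$, which is at most $\varepsilon$. □

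## 5 Rounding to Haplotype Frequencies

When the equilibrium holds, a good predictor can be turned into a frequency vector. We use the conditioning method of [3, 16], in the form applied to product distributions in [4].

**Theorem 5** *Let $p$ be supported on a given list of $k$ candidates. From any explicitly given $\hat\pi$ with $\|\hat\pi-p*p\|_1\le\varepsilon$, one can compute frequencies $q$ with $\|q*q-p*p\|_1\le3\varepsilon$. The running time is $k^{O(\log k/\varepsilon^2)}$ times a polynomial in the input size.*

**Proof:** Let $\ell=\lceil2\ln k/\varepsilon^2\rceil$. We seek an exchangeable law for $X_1,\dots,X_{\ell+2}$, taking values in the list, such that for every $0\le j\le\ell$,
$$\sum_{a\in[k]^j}\sum_g\Big|\Pr[X_{\le j}=a,\ X_{j+1}+X_{j+2}=g]-\Pr[X_{\le j}=a]\,\hat\pi(g)\Big|\le\varepsilon .$$
This is a linear program of the stated size, and $p^{\otimes(\ell+2)}$ is feasible.

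For any solution, exchangeability and the chain rule give
$$\sum_{j=0}^{\ell}I(X_{j+1};X_{j+2}\mid X_{\le j})=I(X_{\le\ell+1};X_{\ell+2})\le\ln k .$$
So some $j$ contributes at most $\varepsilon^2/2$. Let $q_a$ be the law of $X_{j+1}$ given $X_{\le j}=a$. By Pinsker's inequality, the conditional law of $(X_{j+1},X_{j+2})$ is within $\ell_1$ distance $\varepsilon$ of $q_a\otimes q_a$, on average over $a$.

Hence some $a$ has $\|q_a*q_a-\hat\pi\|_1\le2\varepsilon$. We find it by trying all $j$ and $a$. □

By Corollary 1 and Pinsker's inequality, $\tilde O(k/\varepsilon^4)$ complete genotypes supply a suitable $\hat\pi$ with probability $0.9$.

The guarantee concerns the genotype distribution, and does not imply that $q$ is close to $p$. For example, the uniform distributions on even and on odd strings have disjoint supports. Their genotype distributions differ only on homozygous genotypes, which have total probability $2^{1-m}$.

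## 6 Lower Bounds

Consider the list of the $k$ unit vectors in $\{0,1\}^k$. Here each genotype reveals its pair of haplotypes.

**Claim 1** *On this list, every algorithm needs $\Omega(k)$ genotypes to obtain the conclusion of Corollary 1 for a sufficiently small constant $\varepsilon$.*

**Proof:** In equilibrium, that conclusion and Pinsker's inequality put the marginal of $\bar Q$ within expected $\ell_1$ distance $\sqrt{2\varepsilon}$ of $p$. Estimating a distribution on $k$ points to small constant distance is well known to require $\Omega(k)$ draws, and each genotype supplies two. □

**Claim 2** *Let $p$ be uniform on this list. Given $n$ genotypes, every maximizer of the relaxed likelihood $\prod_tA_t\bullet Q$ over $\mathcal Q$ has a genotype distribution at total variation distance at least $\frac12-\frac{2n}{k^2}$ from the truth.*

**Proof:** Let $(x_t,y_t)$ be the sampled pairs. The matrix
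$$\frac1{4n}\sum_t(e_{x_t}+e_{y_t})(e_{x_t}+e_{y_t})^T$$
lies in $\mathcal Q$, and gives each genotype at least half its empirical frequency $\hat\pi(g)$. So a maximizer $Q$ satisfies
$$\sum_g\hat\pi(g)\ln\frac{A_g\bullet Q}{\hat\pi(g)}\ge-\ln2 .$$
By Jensen's inequality, $Q$ gives the observed genotypes total probability at least $1/2$. Their true probability is at most $2n/k^2$. □

We now turn to the gap between our regret $\sqrt{kn}$ and the regret $k\log n$ attainable in unbounded time.

Let $k=2\ell$. A *clause* is a tuple $(e,\sigma,e',\sigma')$, where $e,e'$ are disjoint 2-subsets of $[\ell]$ and $\sigma,\sigma'$ are signs. For $v\in\{\pm1\}^\ell$ write $v_e=\prod_{i\in e}v_i$. We compare two distributions on $n$ clauses.

* In the *null* distribution the clauses are independent and uniform.
* In the *planted* distribution we first choose $v$ uniformly, and then draw the clauses independently. The sets $e,e'$ are uniform. The pair $(\sigma v_e,\sigma'v_{e'})$ is $(+,+)$ with probability $\epsilon$, and is otherwise $(+,-)$ or $(-,+)$ with equal probability.

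This is noisy 4-XOR together with a 2-XOR bias below the spectral threshold. The next statement is an unproved assumption, used only in Theorem 6.

**Hypothesis** *Fix $\gamma\in(0,1)$. Let $\ell\le n\le\ell^{2-\gamma}$ and $\epsilon=\sqrt{\ell^{1-\gamma}/n}$. Then no polynomial time test distinguishes the two distributions with error tending to zero.*

**Theorem 6** *Under the Hypothesis, and for $n$ in its range, no polynomial time algorithm guarantees regret at most $\frac12\sqrt{(k/2)^{1-\gamma}n}$ against all $pp^T$. This holds even for genotypes with missing data whose compatibility matrices have width 1.*

**Proof:** The candidates are the pairs $(i,a)$ with $i\in[\ell]$ and $a=\pm1$. A clause becomes the $0/1$ matrix $A$ that joins $(i,a)$ and $(j,b)$ when either $\{i,j\}=e$ and $ab=\sigma$, or $\{i,j\}=e'$ and $ab=\sigma'$. It consists of four disjoint pairs, so it has width 1.

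To realize these matrices, give each possible clause a block of four SNPs. On this block, the four pairs receive four different complementary pairs of strings, avoiding $0000$ and $1111$. All other candidates receive $0000$. The genotype that is heterozygous on the block and missing elsewhere has compatibility matrix $A$.

Let $\alpha=2/(\ell(\ell-1))$ and $\Lambda=\sum_t\ln(A_t\bullet Q_t/\alpha)$. Under the null distribution, $\mathbb E\,A\bullet Q\le\alpha$ for every probability matrix $Q$. Hence $\mathbb Ee^\Lambda\le1$, and $\Pr[\Lambda\ge\epsilon n/10]\to0$.

Under the planted distribution, let $p$ be uniform on the candidates $(i,v_i)$. Then $p^TAp/\alpha$ equals $2(1-1/\ell)$ on $(+,+)$ clauses and $1-1/\ell$ on the others. Since $\epsilon\ge\ell^{-1/2}$, with probability tending to one
$$\sum_t\ln(p^TA_tp/\alpha)=(\ln2-o(1))\,\epsilon n .$$
Regret at most $\epsilon n/2$ would force $\Lambda\ge\epsilon n/10$, and so would give a test. □

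As evidence for the Hypothesis, we verify the standard low-degree criterion, in the samplewise form of [5].

**Claim 3** *For these parameters, project the likelihood ratio of the planted to the null distribution onto sums of functions that each depend on at most $\ell^{\gamma/2}$ clauses. The projection has squared norm $1+o(1)$.*

**Proof:** Given $v$, one clause has likelihood ratio
$$1+\epsilon(\sigma v_e+\sigma'v_{e'})-(1-2\epsilon)\sigma\sigma'v_ev_{e'} .$$
For independent $v,v'$, let $u$ be their coordinatewise product. The inner product of the two ratios is $1+\xi$, where
$$\xi=2\epsilon^2\,\mathbb E_e[u_e]+(1-2\epsilon)^2\,\mathbb E_{e,e'}[u_eu_{e'}].$$
The squared norm in question is $\sum_{d\le\ell^{\gamma/2}}\binom nd\mathbb E\,\xi^d$.

By hypercontractivity, $\|\xi\|_d=O(\epsilon^2d/\ell+d^2/\ell^2)$. So for $d\ge1$ the $d$-th term is at most
$$\big(O(n\epsilon^2/\ell+nd/\ell^2)\big)^d=\big(O(\ell^{-\gamma/2})\big)^d.\qquad\square$$

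## A Useful facts

The following two claims are the standard analysis of matrix multiplicative weights [1, 12, 17], in the form that we use.

**Claim 4** *If $V\succ0$, $G$ is symmetric and $\eta\|G\|\le1$, then for every $W\succeq0$,*
$$\eta\,G\bullet W-D(W\|V)\le\eta\,G\bullet V+\eta^2\operatorname{tr}(VG^2).$$

**Proof:** The left side is concave in $W$ and is maximized at $W=\exp(\ln V+\eta G)$. There it equals $\operatorname{tr}\exp(\ln V+\eta G)-\operatorname{tr}V$. By the Golden-Thompson inequality this is at most $\operatorname{tr}(V(e^{\eta G}-I))$. Now use $e^z\le1+z+z^2$ for $|z|\le1$. □

**Claim 5** *Let $\mathcal K$ be a compact convex set of positive semidefinite matrices of trace at most $\rho'$, where $\rho'\ge1$. Suppose that $\mathcal K$ contains $W_1=I/N'$ and that $\operatorname{tr}W_1\le1$. Let $W_t$ maximize $F_t(W)=\eta\sum_{i<t}G_i\bullet W-D(W\|W_1)$ over $\mathcal K$. If the $G_t$ are symmetric and $\eta\|G_t\|\le1$ for all $t$, then every $W^*\in\mathcal K$ satisfies $D(W^*\|W_1)\le1+\rho'\ln(\rho'N')$ and*
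$$\sum_{t=1}^nG_t\bullet W^*\le\frac{D(W^*\|W_1)}\eta+\sum_{t=1}^n\Big(G_t\bullet W_t+\eta\operatorname{tr}(W_tG_t^2)\Big).$$

**Proof:** The first bound holds because all eigenvalues of $W^*$ are at most $\rho'$.

For the second, note that $W_t$ is positive definite. Otherwise $F_t$ would have infinite slope at $W_t$ in the direction of $W_1$. First order optimality then gives
$$F_t(W)\le F_t(W_t)-D(W\|W_t)\qquad\text{for all }W\in\mathcal K .$$
By Claim 4,
$$\max F_{t+1}-\max F_t\le\eta\,G_t\bullet W_t+\eta^2\operatorname{tr}(W_tG_t^2).$$
Sum over $t$, and use $\max F_1=0$ and $F_{n+1}(W^*)\le\max F_{n+1}$. □
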